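# A Short Proof of the Larson–Olson–Sharma Theorem on Inventory Control under Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larson, Olson and Sharma study a firm that learns about bounded, i.i.d., backlogged demand from a Dirichlet process prior. Costs are discounted, and are linear apart from a fixed charge per order. Their main theorem says that, almost surely, the firm's value function converges to the one for known demand and its orders become nearly optimal. If the orders converge at every stock level, the $(s,S)$ thresholds converge to an optimal pair. We derive all three assertions from one explicit inequality, proved by a single induction. The inequality is uniform in the stock level and in the planning horizon, finite or infinite.

## I. INTRODUCTION

The $(s,S)$ rule of Arrow, Harris and Marschak [1951] tells a firm to raise its stock to $S$ whenever the stock falls below $s$. Scarf [1960] and Iglehart [1963] showed that such rules are optimal when orders carry a fixed cost and the demand distribution is known. If the distribution has to be learned, one would like to know that the firm eventually acts almost as well as an informed one. Early results of this kind were parametric (Scarf [1959], Iglehart [1964]).

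Larson, Olson and Sharma [2001], hereafter LOS, treat a discounted model with bounded demand, a fixed order cost and a Dirichlet process prior. Their main result, Theorem 3.3, establishes convergence to the problem with known demand. The obstacle is that beliefs are themselves a state variable, since the firm anticipates what it will learn later. LOS first prove that the value functions are equicontinuous, by a case analysis of the $(s,S)$ rule. They then apply the Arzelà–Ascoli theorem, exchange limits with suprema, and give a further argument for the infinite horizon. We know of no other proof.

This paper replaces these steps by one induction. We exhibit a function $B$ of the firm's beliefs that covers this period's forecasting error plus the discounted value of $B$ next period, whatever demand is observed. It follows that $B$ bounds the difference between the two value functions. The Glivenko–Cantelli theorem shows that $B$ tends to zero. Neither a compactness argument nor the form of the optimal policy enters this estimate.

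The ingredients have precedents. Splitting a difference of value functions into a one-step error and a discounted remainder is standard in the perturbation theory of dynamic programs, as is bounding the one-step error by Lipschitz continuity. See Müller [1997], Hinderer [2005], and Zhou, Song and Yüksel [2024, Theorem 2.4]. Shapiro, Zhou, Lin and Wang [2023, Proposition 1] use the same splitting for a parametric Bayesian controller that holds its posterior fixed while planning. Taking the worst one-step error over all states does not suffice here, because a long run of unusual demands can carry any belief far from the truth.

That a Dirichlet posterior moves slowly once its counts are large is exploited by Ross, Chaib-draa and Pineau [2007] and Kolter and Ng [2009]. Their models are finite and their errors are measured in total variation, in which our firm's forecasts need not converge. Our contribution is to combine this observation with the Lipschitz estimate so that the LOS theorem follows directly.

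Section II records what is needed about the Dirichlet process. Section III states the model, the inequality and the theorem, and Section IV concludes. The Appendix contains the proofs, including those of the classical inventory facts that LOS obtain by citation.

## II. THE DIRICHLET PROCESS

Demands $\omega_1,\omega_2,\ldots$ are independent, with common distribution function $F^*$ concentrated on a compact set $\Omega\subset[0,D]$. Almost sure statements refer to this law. For a finite non-null measure $\alpha$ on $\Omega$, write $|\alpha|=\alpha(\Omega)$ and let $F_\alpha$ be the distribution function of $\alpha/|\alpha|$. The unit mass at $\omega$ is denoted by $\delta_\omega$.

**Fact 1** (Ferguson [1973]). *If beliefs are a Dirichlet process with parameter $\alpha$, the next observation has predictive distribution $F_\alpha$. After $\omega$ is observed, beliefs are a Dirichlet process with parameter $\alpha+\delta_\omega$.*

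A firm that starts from $\alpha_0$ therefore has parameter $\alpha_n=\alpha_0+\sum_{i\le n}\delta_{\omega_i}$ after $n$ observations. We measure its forecasting error by
$$d(\alpha)=\sup_t|F_\alpha(t)-F^*(t)|.$$

The function $F_{\alpha+\delta_\omega}$ is an average of $F_\alpha$ and $1_{[\omega,\infty)}$, with weight $1/(|\alpha|+1)$ on the latter. Hence
$$d(\alpha+\delta_\omega)\le d(\alpha)+\frac1{|\alpha|}\qquad\text{for every }\omega\in\Omega. \tag{2.1}$$
Likewise, $F_{\alpha_n}$ is an average of $F_{\alpha_0}$ and the empirical distribution function $\Gamma_n$. The Glivenko–Cantelli theorem gives
$$d(\alpha_n)\le\sup_t|\Gamma_n(t)-F^*(t)|+\frac{|\alpha_0|}{|\alpha_0|+n}\longrightarrow0\quad\text{a.s.} \tag{2.2}$$

## III. CONVERGENCE OF VALUES AND POLICIES UNDER LEARNING

In each period the firm has a stock $x\in\mathbb R$, negative values being backlog. It orders $u\ge0$ for immediate delivery, at cost $C(u)=K1_{\{u>0\}}+cu$. It then observes demand $\omega$ and pays the holding or shortage cost $L(x+u-\omega)$, where
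$$L(y)=\max\{hy,\,-py\}.$$
Throughout, the cost parameters are non-negative, $c<p$, $c+h>0$, and the discount factor satisfies $0<\beta<1$. These are the assumptions of LOS. They leave $c+h>0$ implicit, but it is equivalent to their statement that the function $G_1$ below tends to infinity as $z\to+\infty$.

A *plan* specifies each order as a Borel function of the demands observed so far. Let $V_T(x,\alpha)$ be the infimum, over plans, of expected discounted cost for $T=1,2,\ldots,\infty$ periods when current beliefs have parameter $\alpha$. It is finite, since never ordering costs at most $\max\{h,p\}\sum_{t\ge1}\beta^{t-1}(|x|+tD)$. With $V_0=0$ and $\infty-1=\infty$, the optimality equations are
$$G_T(z,\alpha)=cz+\int\big\{L(z-\omega)+\beta V_{T-1}(z-\omega,\alpha+\delta_\omega)\big\}\,dF_\alpha(\omega), \tag{3.1}$$
$$V_T(x,\alpha)=\inf_{u\ge0}\big\{K1_{\{u>0\}}+G_T(x+u,\alpha)\big\}-cx. \tag{3.2}$$
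The functions $V_T^*(x)$ and $G_T^*(z)$ for known demand satisfy the same equations, with $F^*$ in place of $F_\alpha$ and no belief variable.

From general dynamic programming we take only the principle of optimality for non-negative costs (Bertsekas and Shreve [1978, Chapters 8 and 9]). It says that the value functions are universally measurable and satisfy these equations, and that a policy attaining the infimum at every stage is optimal.

Suppose the same plan is run from two initial stocks $x$ and $x'$. The ordering costs are equal, and the stocks differ by $x-x'$ in every period. Since $L$ has Lipschitz constant $\max\{h,p\}$, summing over periods and taking infima over plans shows that
$$V_T(\cdot,\alpha)\text{ and }V_T^*\text{ are Lipschitz with constant }M=\frac{\max\{h,p\}}{1-\beta}. \tag{3.3}$$

The first lemma is classical and concerns each problem separately. It identifies the infinite-horizon value and defines the policies that appear in the theorem.

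**LEMMA 3.1.** *The following hold for every $\alpha$, and also for the problem with known demand.*

*(a) As $T\to\infty$, $V_T\uparrow V_\infty$ and $G_T\uparrow G_\infty$ pointwise.*

*(b) For $T=1,2,\ldots,\infty$, the function $G=G_T(\cdot,\alpha)$ attains its minimum. Let $S=S_T(\alpha)$ be any minimizer. The equation $G(s)=K+G(S)$ has a smallest solution $s=s_T(\alpha)\le S$. The order*
$$u_T(x,\alpha)=\begin{cases}S-x,&x<s,\\0,&x\ge s\end{cases}$$
*attains the infimum in (3.2), and $V_T(x,\alpha)=G(\max\{x,s\})-cx$.*

To compare the two problems, define
$$B(\alpha)=\frac{MD}{1-\beta}\left[d(\alpha)+\frac{\beta}{(1-\beta)|\alpha|}\right].$$
The first term accounts for the present forecasting error. The second accounts for all the revisions that the firm expects to make.

**LEMMA 3.2.** *For all $T=1,2,\ldots,\infty$, all $\alpha$ and all $x\in\mathbb R$,*
$$|G_T(x,\alpha)-G_T^*(x)|\le B(\alpha)\qquad\text{and}\qquad|V_T(x,\alpha)-V_T^*(x)|\le B(\alpha).$$

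This deterministic inequality yields the theorem of LOS.

**THEOREM 3.3.** *Under the assumptions above, $B(\alpha_n)\to0$ a.s., and the following hold for $T=1,2,\ldots,\infty$.*

*(i) Almost surely, $V_T(x,\alpha_n)\to V_T^*(x)$, uniformly in $x\in\mathbb R$ and in $T$.*

*(ii) For every $x$, the order $u=u_T(x,\alpha_n)$ satisfies*
$$0\le C(u)+\int\big\{L(x+u-\omega)+\beta V_{T-1}^*(x+u-\omega)\big\}\,dF^*(\omega)-V_T^*(x)\le2B(\alpha_n).$$
*Thus, on almost every sample path, for each $\varepsilon>0$ there is an $N$, independent of $x$ and $T$, such that the middle expression is less than $\varepsilon$ for all $n>N$.*

*(iii) Suppose that $\lim_n u_T(x,\alpha_n)$ exists a.s. for each $x$. Then, almost surely, $(s_T(\alpha_n),S_T(\alpha_n))$ converges to a pair $(s_T^*,S_T^*)$ that is optimal with $T$ periods to go when demand is known to have distribution $F^*$.*

Parts (i) and (ii) are somewhat stronger than in LOS, where $x$ ranges over a finite interval and $N$ may depend on $T$.

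## IV. CONCLUDING REMARKS

The proof also gives a rate. Massart [1990] shows that $\Pr(\sup_t|\Gamma_n(t)-F^*(t)|>r)\le2e^{-2nr^2}$ for $r>0$. By (2.2), for each $n\ge1$ and $0<\eta<1$, with probability at least $1-\eta$,
$$B(\alpha_n)\le\frac{MD}{1-\beta}\left[\sqrt{\frac{\log(2/\eta)}{2n}}+\frac{|\alpha_0|+\beta/(1-\beta)}{|\alpha_0|+n}\right].$$
This bound does not involve $K$ or $c$, because ordering costs cancel when the two problems are compared. It does rely on bounded and fully observed demand and on discounting. Censored demand and the average cost criterion are not covered.

## V. APPENDIX: PROOFS

A reader who accepts the classical Lemma 3.1 may go directly to the proof of Lemma 3.2.

**Proof of Lemma 3.1.** We treat the problem with learning. The argument for known demand is identical.

(a) Fix $(x,\alpha)$ and put $v=V_\infty(x,\alpha)$. Costs are non-negative, so $V_T(x,\alpha)$ increases with $T$ and is at most $v$. Choose a $2T$-period plan costing at most $V_{2T}(x,\alpha)+1/T$, and let $y_t$ be the stock at the end of period $t$. For some $t$ with $T<t\le2T$ we have $\beta^{t-1}E\,L(y_t)\le(v+1)/T$. Follow the plan through that period and never order again. Then $L(y_{t+k})\le L(y_t)+pkD$, so
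$$v\le V_{2T}(x,\alpha)+\frac1T+\sum_{k\ge1}\beta^k\left[\frac{v+1}{T}+\beta^TpkD\right].$$
Letting $T\to\infty$ gives $V_T\uparrow V_\infty$. Monotone convergence in (3.1) gives $G_T\uparrow G_\infty$.

(b) This is the argument of Scarf [1960]. Call $f$ *$K$-convex* if
$$f(y)\le\lambda f(x)+(1-\lambda)[f(z)+K]\qquad\text{whenever }x<y<z\text{ and }\lambda=\frac{z-y}{z-x}.$$
Suppose $V_{T-1}(\cdot,\alpha)$ is $K$-convex for every $\alpha$, as $V_0$ is. By (3.1), $G=G_T(\cdot,\alpha)$ is $\beta K$-convex, and hence $K$-convex. It is continuous by (3.3). Since $V_{T-1}\ge0$ and $0\le\omega\le D$,
$$G_T(z,\alpha)\ge\max\{(c-p)z,\ (c+h)z-hD\}, \tag{A.1}$$
and the right side tends to infinity as $|z|\to\infty$. Thus $S$ and $s\le S$ exist, and $G>K+G(S)$ to the left of $s$. From any $x<s$ it is therefore optimal to order up to $S$.

If $s\le y<z$, then $G(s)\le K+G(z)$, and $K$-convexity gives $G(y)\le K+G(z)$. From any $y\ge s$ it is therefore optimal not to order. This proves (b) for $T$, with $V_T(x,\alpha)+cx=H(x):=G(\max\{x,s\})$.

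To continue the induction we check that $H$ is $K$-convex. Let $x<y<z$. If $x\ge s$, the required inequality is the one for $G$. If $x<s$, then $H(x)=G(s)\le H(z)+K$. This settles the case $y\le s$, where $H(y)=H(x)$. When $x<s<y$, the inequality for $G$ at $s,y,z$ reads
$$H(y)\le\lambda'H(x)+(1-\lambda')[H(z)+K],\qquad\lambda'=\frac{z-y}{z-s}\ge\lambda,$$
and replacing $\lambda'$ by $\lambda$ cannot lower the right side.

Finally, $V_\infty(\cdot,\alpha)$ is $K$-convex by (a), so the same argument proves (b) for $T=\infty$. //

**Proof of Lemma 3.2.** By (2.1) and $|\alpha+\delta_\omega|\ge|\alpha|$,
$$B(\alpha+\delta_\omega)\le\frac{MD}{1-\beta}\left[d(\alpha)+\frac1{(1-\beta)|\alpha|}\right].$$
Multiplying by $\beta$ and adding $MD\,d(\alpha)$ gives
$$MD\,d(\alpha)+\beta B(\alpha+\delta_\omega)\le B(\alpha)\qquad\text{for every }\omega\in\Omega. \tag{A.2}$$

Suppose the bound on $V_{T-1}$ holds for all $x$ and all $\alpha$, as it does for $V_0$. Fix $z$ and put $g(\omega)=L(z-\omega)+\beta V_{T-1}^*(z-\omega)$. Then
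$$G_T(z,\alpha)-G_T^*(z)=\int g\,d(F_\alpha-F^*)+\beta\int\big[V_{T-1}(z-\omega,\alpha+\delta_\omega)-V_{T-1}^*(z-\omega)\big]\,dF_\alpha(\omega).$$
By (3.3), $g$ has Lipschitz constant $\max\{h,p\}+\beta M=M$. Integration by parts therefore gives
$$\left|\int g\,d(F_\alpha-F^*)\right|=\left|\int_0^Dg'(t)\,[F_\alpha(t)-F^*(t)]\,dt\right|\le MD\,d(\alpha).$$
Using the induction hypothesis and then (A.2),
$$|G_T(z,\alpha)-G_T^*(z)|\le MD\,d(\alpha)+\beta\sup_{\omega\in\Omega}B(\alpha+\delta_\omega)\le B(\alpha).$$
This holds for every $z$, so the infima (3.2) that define $V_T(x,\alpha)$ and $V_T^*(x)$ also differ by at most $B(\alpha)$. The induction is complete. Since $B$ does not depend on $T$, both bounds pass to $T=\infty$ by Lemma 3.1(a). //

**Proof of Theorem 3.3.** By (2.2) and $|\alpha_n|\to\infty$, we have $B(\alpha_n)\to0$ a.s.

(i) This is now immediate from Lemma 3.2.

(ii) The middle expression equals $K1_{\{u>0\}}+G_T^*(x+u)-cx-V_T^*(x)$, which is non-negative by (3.2) for known demand. Since $u$ attains the infimum in (3.2) at $\alpha_n$, the expression also equals
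$$\big[G_T^*(x+u)-G_T(x+u,\alpha_n)\big]+\big[V_T(x,\alpha_n)-V_T^*(x)\big].$$
Each bracket is at most $B(\alpha_n)$.

(iii) Write $s_n,S_n,u_n,G_n$ for the objects belonging to $T$ and $\alpha_n$. Fix a sample path on which $B(\alpha_n)\to0$ and $u_n(x)$ converges for every rational $x$. Almost every path has these properties. We have $G_n(S_n)\le G_n(s_n)\le K+G_n(0)$, and $G_n(0)$ converges. By (A.1), the sequences $s_n$ and $S_n$ are bounded.

Taking a rational $x$ below every $s_n$ shows that $S_n=x+u_n(x)$ has a limit $S^*$. Suppose a rational $x$ lay strictly between $\liminf s_n$ and $\limsup s_n\le S^*$. Then $u_n(x)$ would have the two limit points $0$ and $S^*-x>0$, which is impossible. Hence $s_n$ has a limit $s^*\le S^*$.

Now $G_n\to G_T^*$ uniformly, and $G_T^*$ is continuous. Letting $n\to\infty$ in the identities of Lemma 3.1(b) gives, for all $x$,
$$G_T^*(S^*)=\min G_T^*,\qquad G_T^*(s^*)=K+G_T^*(S^*),\qquad V_T^*(x)=G_T^*(\max\{x,s^*\})-cx. \tag{A.3}$$
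So the $(s^*,S^*)$ rule attains the infimum in the optimality equation for known demand at every $x$. //

**Remark.** The boundedness of $(s_n,S_n)$ did not use the hypothesis of (iii), and the passage to (A.3) works along any convergent subsequence. Even without that hypothesis, then, almost surely every limit point $(s^*,S^*)$ is an optimal pair.

If $K>0$, then $s^*$ is moreover the smallest solution of $G_T^*(s)=K+\min G_T^*$. Indeed $s^*<S^*$, and if $s'<s^*$ were another solution, $\beta K$-convexity at $s',s^*,S^*$ would give $G_T^*(s^*)<K+G_T^*(S^*)$. With a positive fixed cost, the reorder points therefore converge almost surely whether or not the order quantities do.
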